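# Asymptotic Analysis of Random Scaling under Arbitrary Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalization, called random scaling in online learning and fixed-$b$ inference in econometrics, gives confidence intervals without a consistent variance estimate. Its tabulated critical values presuppose a constant noise level. Otherwise the limit depends on the whole variance profile, and existing calibrations require that profile to be known or estimated. This paper shows that one critical value serves all profiles. The limiting random scaling statistic always satisfies $\mathbb P(|\kappa|>c)\le e^{\sqrt3-c/2}$, and neither constant can be improved. As the level tends to zero, the worst-case size of the usual test divided by its nominal level converges to exactly $e^{5/6}/2\approx1.15$. At the 5% level the usual critical value $6.747$ can fail, while $8.83$ is always valid. We also determine which other quadratic normalizers admit universal critical values. They include all the standard kernel estimators.

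## I. Introduction

Confidence intervals for the average of a dependent sequence are needed throughout statistics, econometrics and reinforcement learning. The main obstacle is the long-run variance, which is hard to estimate. Kiefer, Vogelsang and Bunzel [1] avoided it by dividing the average by a functional of its own partial sums. This device underlies fixed-$b$ testing [2], self-normalized inference for time series [3], and random scaling for stochastic approximation [4].

The method is pivotal because variance accumulates linearly in time. In practice it often does not. Economic series pass through calm and turbulent periods, and learning algorithms receive batches of changing size.

Casini [5] showed that the limit then depends on the entire path of the variance. Assuming piecewise smoothness, he estimated that path nonparametrically, and he concluded that fixed-$b$ inference is infeasible under general unconditional heteroskedasticity. Two questions remain. How large can the size of the test become? Can it be controlled with no knowledge of the variance path?

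Our starting point is the analysis of sample-averaged Q-learning by Panda, Liu and Xiang [6]. They observe that a batch schedule $B_t$ enters the limit only through the clock $\sum_{t\le s}B_t^{-1}$. They therefore leave the statistic unchanged and absorb the schedule into the critical value, which they simulate for $B_t\propto t^\beta$. Their values vary little with $\beta$. We take the clock as an optimization variable and maximize the rejection probability over all clocks. The contributions are as follows.

1. We bound the worst-case size of every quadratically normalized $t$-test, and characterize when universal critical values exist at all levels.
2. For random scaling, we obtain the optimal exponential envelope, the exact worst-case tail constant, and an asymptotically least favourable profile.
3. We derive confidence intervals that are valid without smoothness, convergence or estimation of the profile.

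Section II discusses earlier work and Section III formulates the problem. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendix.

## II. Related Works

Earlier treatments of changing variance take one of three approaches.

The first uses the profile. Li et al. [7] and Panda et al. [6] calibrate random scaling for known communication or batch schedules. Demetrescu, Hanck and Kruse [8] and Casini [5] make corrections that learn the volatility from the data. Müller and Watson [9] compute critical values for a given spatial design.

The second changes the statistic. Bakirov and Székely [10] proved that Student's test is conservative under unequal variances at levels up to about $0.083$. Ibragimov and Müller [11] applied this to a chosen number of block estimates. Heinrichs [12] and Heinrichs and Mies [13] designed new self-normalizers for change point tests under nonstationarity.

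The third maximizes size over the nuisance parameter. Pötscher and Preinerstorfer [14] do so for heteroskedasticity-robust regression tests at a fixed design, with critical values computed numerically.

The present work concerns the unmodified random scaling and fixed-$b$ statistics. As far as we know, no size bound uniform over profiles was available for them. Several of our tools have precedents:

- The reduction to a quadratic form with one positive eigenvalue is used in [9], [10].
- Lemma A.2 adapts the principal-minor expansions of determinantal sampling [15], [16].
- The function $f$ in Lemma A.3 is the torsion, or landscape, function [17] of a Schrödinger operator. Extremal determinants of such operators were studied under different constraints in [18].

The sharp inequality in Lemma A.4 appears to be new.

## III. Problem Setup

Let $\theta_1,\dots,\theta_T$ be real observations, or one coordinate of the iterates of an algorithm, with average $\bar\theta_T$ and target $\theta^*$. Put $S_s=\sum_{t\le s}(\theta_t-\theta^*)$. The random scaling statistic is
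$$\hat\kappa=\frac{S_T}{\widehat D_T^{1/2}},\qquad \widehat D_T=\frac1T\sum_{s=1}^T\Big(S_s-\frac sTS_T\Big)^2 .$$
The normalizer $\widehat D_T$ does not involve $\theta^*$.

A *variance profile* is any probability measure $\mu$ on $[0,1]$. Let $W$ be a standard Brownian motion and $X(r)=W(\mu[0,r])$. The limiting statistic is
$$\kappa=\frac{X(1)}{\sqrt D},\qquad D=\int_0^1\{X(r)-rX(1)\}^2dr. \tag{3.1}$$
Constant variance corresponds to Lebesgue measure, written $\mathrm{Leb}$. The schedules of [6] correspond to $\mu[0,r]=r^{1-\beta}$.

More generally, let $s\mapsto\phi_s$ be a continuous map from $[0,1]$ to a Hilbert space. Put $k(s,t)=\langle\phi_s,\phi_t\rangle$ and
$$D=\Big\|\int\phi_s\,dX(s)\Big\|^2=\Big\|\int_0^1\phi_{Q(t)}\,dW(t)\Big\|^2, \tag{3.2}$$
where $Q$ is the quantile function of $\mu$. Random scaling is the case $\phi_s(r)=\mathbf 1\{s\le r\}-r$ in $L^2[0,1]$. The fixed-$b$ test for a mean, with continuous positive semidefinite lag window $\mathcal K$, is the case
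$$k(s,t)=\iint\mathcal K\Big(\frac{x-x'}b\Big)(\delta_s-\mathrm{Leb})(dx)\,(\delta_t-\mathrm{Leb})(dx').$$

We study the rejection probability and the worst-case size,
$$P(c;\mu)=\mathbb P\{X(1)^2>c^2D\},\qquad \bar P(c)=\sup_\mu P(c;\mu).$$
Weak convergence of profiles implies almost everywhere convergence of quantile functions, and hence $L^2$ convergence of the integrals in (3.2). The rejection region is open, so $P(c;\cdot)$ is lower semicontinuous. The supremum is therefore the same over any weakly dense class. Examples are the smooth positive densities and the finitely supported measures on $(0,1)$.

The bounds involve the quadrature errors
$$e_n=\inf\Big\{\Big\|\sum_{i=1}^n\pi_i\phi_{s_i}\Big\|^2:\ s_i\in[0,1],\ \pi_i\in\mathbb R,\ \sum_i\pi_i=1\Big\}$$
and, for $x\ge1$, the functions
$$J(x)=\frac2\pi\int_0^{\pi/2}\sin^{x-1}\omega\,d\omega=\frac{\Gamma(x/2)}{\sqrt\pi\,\Gamma((x+1)/2)},\qquad \psi(x)=\frac{x^x}{(x-1)^{x-1}}.$$
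The function $J$ is decreasing, with $J(1)=1$.

## IV. Asymptotic Results

### A. Size Control for General Normalizers

**Theorem 1.** *Consider (3.2). Let $\varphi$ be convex and nonincreasing on $[1,\infty)$, with $\varphi(n)\le e_n$ for all $n$. Suppose that $\nu\ge1$ and $\Lambda\ge0$ satisfy*
$$\varphi(\nu)\ge c^{-2},\qquad \mathbb E\,\varphi(1+\mathrm{Poisson}(\Lambda))\ge c^{-2}.$$
*Then $\bar P(c)\le J(\nu)e^{-\Lambda/2}$.*

*Moreover, $\bar P(c)=1$ if $c^2e_1<1$, and $\bar P(c)\le1/(c\sqrt{e_1})$ otherwise. Thus finite universal critical values exist at all levels if and only if $\min_sk(s,s)>0$.*

The last condition holds at every bandwidth when $\mathcal K$ has a spectral density, as the Bartlett, Parzen and quadratic spectral windows do. Indeed, $k(s,s)$ is then the integral of a nonzero, nonnegative analytic function against that density.

**Corollary 1.** *For the Newey–West (Bartlett) test with $0<b\le0.2$, the critical value $c=(1/4.3-b-b^2/3)^{-1/2}$ satisfies $\bar P(c)<0.05$.*

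For example, $c=2.35$ suffices when $b=0.05$.

### B. Sharp Bounds for Random Scaling

In this subsection and the next, $D$ is given by (3.1).

**Theorem 2.** *For $c>1+\sqrt{12}$,*
$$\bar P(c)\le B(c):=J\Big(\frac c{\sqrt{12}}\Big)\left[\frac{c^2(c-1)}{2(2c-1)\,\psi\big((c-1)/\sqrt{12}\big)}\right]^{1/2}e^{4/3-c/2}.$$
*For every $c>0$,*
$$\bar P(c)\le e^{\sqrt3-c/2}.$$

The second bound says that $|\kappa|$ is stochastically smaller than $\sqrt{12}+\chi_2^2$ under every profile. The constant $\sqrt3$ is optimal because $\mu=\delta_{1/2}$ gives $|\kappa|=\sqrt{12}$. The rate $1/2$ is optimal by the next theorem.

Let $\mu^\varepsilon$ be the law of a uniform variable on $[0,1]$ clipped to $[\varepsilon,1-\varepsilon]$.

**Theorem 3.** *As $c\to\infty$,*
$$\bar P(c)\sim P(c;\mu^{1/c})\sim e^{5/6}\sqrt{2/\pi}\;e^{-c/2},\qquad P(c;\mathrm{Leb})\sim\sqrt{8/\pi}\;e^{-c/2}.$$

An asymptotically least favourable profile is thus constant except in two boundary strips of width $1/c$. The variance of each strip is concentrated at its inner edge.

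#### 1) Proof Sketch

The rejection probability is determined by two functions of a scale parameter $u$: a regularized quadrature error $\tau(u)$ and a polynomial $\Delta(u)$. It is small when $\Delta$ is large and grows quickly near the point where $\tau=c^{-2}$. Two claims supply these properties for every profile.

**Claim 1:** $u\Delta'(u)/\Delta(u)\ge(12\tau(u))^{-1/2}$.

**Claim 2:** If $z\ge2$ and $\tau(u)\le z^{-2}$, then $\Delta(u)\ge2ze^{z-5/3}$.

Claim 1 holds because $\tau$ exceeds the mean error of a random quadrature rule with $u\Delta'/\Delta$ nodes on average. For Claim 2, we express both $\log\Delta$ and $\tau$ through a single function $w$, essentially as $\int1/w$ and $\int w^2$. The optimization over profiles then becomes pointwise. Theorem 2 combines the two claims, and Theorem 3 follows from an analysis of near equality in Claim 2.

Inverting the tails in Theorem 3 gives the following.

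**Corollary 2.** *Let $P(c_\alpha;\mathrm{Leb})=\alpha$ and $\bar c_\alpha=\inf\{c:\bar P(c)\le\alpha\}$. As $\alpha\to0$,*
$$\frac{\bar P(c_\alpha)}\alpha\to\frac{e^{5/6}}2\approx1.15,\qquad \bar c_\alpha-c_\alpha\to\frac53-\log4\approx0.28 .$$

A bounded ratio is not automatic for self-normalized tests. For the equal-weighted cosine test [19] with an odd number of terms, at least three, the ratio is unbounded (Appendix F).

### C. Online Inference via Random Scaling

**Assumption A1.** For each $T$, on a suitable probability space, there are a scale $m_T>0$, a Brownian motion $W$, and a clock $0=v_0\le v_1\le\dots\le v_T=1$ independent of $W$. The scale and the clock may be random. The remainders $R_s=S_s/m_T-W(v_s)$ satisfy
$$R_T^2+\frac1T\sum_{s\le T}R_s^2\to0\quad\text{in probability}.$$

The clock need not converge as $T\to\infty$. By Skorokhod representation, A1 follows from any functional central limit theorem with a continuous deterministic clock, such as those in [5], [6].

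A1 holds with $R\equiv0$ when $\theta_t-\theta^*=\sigma_tZ_t$, where the $Z_t$ are independent standard normals and $(\sigma_t)$ is any nonzero volatility path independent of them. This includes independent Student and symmetric stable errors, even with infinite variance.

**Theorem 4.** *Under A1, for $c>1+\sqrt{12}$,*
$$\limsup_{T\to\infty}\mathbb P(|\hat\kappa|>c)\le B(c).$$
*If $R\equiv0$, then for every $T$ and $c>0$,*
$$\mathbb P(|\hat\kappa|>c)\le\bar P\big((c^{-2}+1/(12T^2))^{-1/2}\big).$$

In particular, the interval $\bar\theta_T\pm8.83\,\widehat D_T^{1/2}/T$ has asymptotic coverage at least 95% under A1. It is computed online exactly as the usual interval is.

## V. Numerical Results

Lower bounds come from $n$ equal atoms at the points $(i-\frac12)/n$. Appendix F shows that, for $c<\sqrt{12}\,n$,
$$\bar P(c)\ge L_n(c):=J(n)\prod_{j=1}^{n-1}\Big(\lambda_j+\frac n{n+1}\Big)^{-1/2},\qquad \frac1{\lambda_j}=\Big(\frac{4n^2}{c^2}-\frac13\Big)\sin^2\frac{\pi j}{2n}. \tag{5.1}$$
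Table I evaluates these closed forms, with no simulation. The usual critical values are from [20].

**Table I.** Bounds on the smallest universal two-sided critical value.

| Level | Usual $c_\alpha$ | Lower bound | Upper bound | Range for $\bar c_\alpha$ |
|---|---|---|---|---|
| 10% | 5.323 | $L_2(6.45)=0.1011$ | $B(7.55)=0.0995$ | $[6.45,\ 7.55]$ |
| 5% | 6.747 | $L_3(7.83)=0.0502$ | $B(8.83)=0.0497$ | $[7.83,\ 8.83]$ |
| 2% | 8.613 | $L_4(9.48)=0.0201$ | $B(10.57)=0.0199$ | $[9.48,\ 10.57]$ |

Since $L_3(6.747)>0.084$ and $B(6.747)<0.16$, the usual 5% test has worst-case size between 8.4% and 16%. Some enlargement of the critical value is therefore necessary, even over smooth positive profiles. The value $8.83$ exceeds the smallest possible one by less than 13%.

## VI. Conclusion

Random scaling and the standard fixed-$b$ tests for a mean can be calibrated once for all variance profiles. For random scaling, the optimal exponential envelope and the small-level cost of robustness are determined exactly.

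At a fixed level we have only bracketed $\bar c_\alpha$, and we do not claim that Corollary 1 is sharp. The results do not cover joint Wald tests, regressors with changing second moments, or clocks that react to the driving noise.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

By Section III, upper bounds need only be proved for $\mu=\sum_{i=1}^n\mu_i\delta_{s_i}$ with $0<s_1<\dots<s_n<1$, all $\mu_i>0$, and $P(c;\mu)>0$. Put
$$K=(k(s_i,s_j)),\quad M=\operatorname{diag}(\mu_i),\quad A=M^{1/2}KM^{1/2},\quad v=M^{1/2}\mathbf 1 .$$
For $u>0$ define
$$\tau(u)=\min_{\mathbf 1^\top\pi=1}\big\{\pi^\top K\pi+u^{-1}\pi^\top M^{-1}\pi\big\},\qquad \Delta(u)=\frac{\det(I+uA)}{\tau(u)}. \tag{A.1}$$
By Cauchy–Schwarz, $\pi^\top M^{-1}\pi\ge1$. The function $\tau$ is continuous and strictly decreasing, with $\tau(u)\ge1/u$.

**Lemma A.1.**

1. *$\Delta(u)=u\prod_{j<n}(1+u\gamma_j)$ for some $\gamma_j\ge0$.*
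2. *There is $u_0$ with $\tau(u_0)=c^{-2}$. The eigenvalues of $c^{-2}vv^\top-A$ are $1/u_0$ and $-\lambda_j/u_0$ for $j<n$, with $\lambda_j\ge0$. Writing $G(t)=\prod_j(1+t\lambda_j)$,*
$$P(c;\mu)=\frac2\pi\int_0^{\pi/2}G(1/\sin^2\omega)^{-1/2}d\omega. \tag{A.2}$$
3. *Let $\pi_0$ be the minimizer in (A.1) at $u_0$, and let $m=u_0^{-1}\pi_0^\top M^{-1}\pi_0$. Then $1/u_0\le m\le c^{-2}$, and*
$$\tau(tu_0)\le c^{-2}+m(1/t-1)\quad(t>0),\qquad G(t)\ge\frac{m\Delta(tu_0)}t\quad(t>1). \tag{A.3}$$

Let $N(u)$ be one plus a sum of independent Bernoulli variables with means $u\gamma_j/(1+u\gamma_j)$. Its generating function is $x\mapsto\Delta(xu)/\Delta(u)$. Its mean $d(u)=u\Delta'(u)/\Delta(u)$ is nondecreasing in $u$, so
$$\Delta(tu)\ge t^{d(u)}\Delta(u)\qquad(t\ge1). \tag{A.4}$$
Combining (A.2)–(A.4) gives
$$P(c;\mu)\le J(d(u_0))\,\{m\Delta(u_0)\}^{-1/2}. \tag{A.5}$$

**Lemma A.2.** *For all $u>0$, $\tau(u)>\mathbb E\,e_{N(u)}$.*

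By Lemma A.2 and Jensen's inequality,
$$\varphi(d(u_0))\le\mathbb E\varphi(N(u_0))<c^{-2}\le\varphi(\nu),$$
so $d(u_0)>\nu$.

Next put $\Lambda_0=\sum_j\log(1+u_0\gamma_j)$. A Bernoulli variable with mean $p$ is stochastically smaller than a Poisson variable with mean $-\log(1-p)$. Hence
$$\mathbb E\varphi(1+\mathrm{Poisson}(\Lambda_0))\le\mathbb E\varphi(N(u_0))<c^{-2},$$
and so $\Lambda_0>\Lambda$. Since $m\ge1/u_0$, we have $m\Delta(u_0)\ge e^{\Lambda_0}$. Now (A.5) proves the first assertion.

If $c^2e_1\ge1$, take $\varphi(x)=e_1(2-x)_+$, $\nu=1$ and $\Lambda=\log(c^2e_1)$. If $c^2e_1<1$, a single atom at a minimizer of $k(s,s)$ gives rejection probability one. ∎

**Proof of Corollary 1.** The Bartlett weight $(1-|s-t|/b)_+$ is the probability that $s$ and $t$ lie in the same cell of a uniformly shifted grid of mesh $b$. For a signed measure $\pi$ of mass one on $n$ points, it follows that
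$$\pi^\top K\pi=\mathbb E\sum_C(\pi(C)-|C|)^2,$$
where the cells $C$ are intersected with $[0,1]$.

Fix the grid. At most $n$ cells contain a point of $\pi$. The sum is minimized by giving these cells the weights $|C|$ plus a common nonnegative constant. The minimizing weights are nonnegative, so they satisfy $\sum\pi(C)^2\ge1/n$ and $\sum\pi(C)|C|\le b$. Also
$$\mathbb E\sum_C|C|^2=\iint(1-|s-t|/b)_+\,ds\,dt=b-b^2/3.$$
Thus $e_n\ge1/n-b-b^2/3$.

Apply Theorem 1 with $\varphi(x)=1/x-b-b^2/3$, $\nu=4.3$ and $\Lambda=4.23$. This is allowed because
$$\mathbb E\,(1+\mathrm{Poisson}(\Lambda))^{-1}=(1-e^{-\Lambda})/\Lambda>1/4.3.$$
The resulting bound is $J(4.3)e^{-2.115}<0.0493$. ∎

### B. Proof of Theorem 2

For random scaling, $\pi^\top K\pi=\int_0^1(\pi[0,r]-r)^2dr$. Suppose that $n$ nodes divide $[0,1]$ into intervals of lengths $h_0,\dots,h_n$. The function $\pi[0,r]-r$ has slope $-1$ on each interval and vanishes at the two outer ends. Hence
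$$\pi^\top K\pi\ge\frac{h_0^3+h_n^3}3+\sum_{i=1}^{n-1}\frac{h_i^3}{12}\ge\frac{(h_0+h_n)^3}{12}+\sum_{i=1}^{n-1}\frac{h_i^3}{12}\ge\frac1{12n^2}.$$
Lemma A.2 and Jensen's inequality now give Claim 1.

For Claim 2, fix $u$ and put $V=u\mu$. Let $y$ and $\tilde y$ be the continuous solutions of $y''=yV$, in the sense of measures, with
$$y(0)=1,\quad y'(0)=0,\qquad \tilde y(1)=1,\quad \tilde y'(1)=0.$$
Both are positive, convex and piecewise linear. The first is nondecreasing and the second is nonincreasing. Define the nonnegative functions
$$Y(r)=\int_0^ry,\quad \tilde Y(r)=\int_r^1\tilde y,\quad w=\frac Yy,\quad \tilde w=\frac{\tilde Y}{\tilde y},\quad q=\frac{y'}y,\quad \tilde q=-\frac{\tilde y'}{\tilde y}.$$
At atoms we use right derivatives.

**Lemma A.3.** *At every point, $\Delta(u)=y\tilde y(q+\tilde q)$. The function $f=(w+\tilde w)/(q+\tilde q)$ is absolutely continuous, and*
$$f'=\frac{q\tilde w-\tilde qw}{q+\tilde q}.$$
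*The minimizer in (A.1) satisfies $\pi^\top K\pi=\int f'^2$. For every $r\in(0,1)$,*
$$\tau(u)=\int_0^rw^2+\int_r^1\tilde w^2+f(r)\{w(r)+\tilde w(r)\}. \tag{A.6}$$

Let
$$\chi(x)=\frac1x+\frac{x^2}2-\frac32=\frac{(x-1)^2(x+2)}{2x}\ge0 .$$

**Lemma A.4.** *For $a\ge2$ and $r\in[1/a,1-1/a]$,*
$$\log\Delta(u)+\frac{a^3}2\tau(u)-\log(2a)-\frac{3a}2+\frac53\ \ge\ a\int_{1/a}^r\chi(aw)+a\int_r^{1-1/a}\chi(a\tilde w).$$

Taking $a=z$ gives Claim 2.

*The bound $B(c)$.* Put $z=c-1$, $d_1=z/\sqrt{12}>1$ and $\delta=z^{-2}-c^{-2}$. Choose $t_1\in(0,1)$ with $\tau(t_1u_0)=z^{-2}$. By (A.3),
$$m\ge\frac{\delta t_1}{1-t_1}. \tag{A.7}$$
By (A.4) and the two claims,
$$\Delta(u_0)\ge t_1^{-d_1}\Delta(t_1u_0)\ge t_1^{-d_1}\,2ze^{z-5/3}.$$
The maximum of $t^{d_1-1}(1-t)$ on $[0,1]$ is $1/\psi(d_1)$. Therefore
$$m\Delta(u_0)\ge\frac{2ze^{z-5/3}\delta}{t_1^{d_1-1}(1-t_1)}\ge2ze^{z-5/3}\delta\,\psi(d_1). \tag{A.8}$$
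Also $z\delta=(2c-1)/(c^2(c-1))$, and $d(u_0)\ge c/\sqrt{12}$ by Claim 1. Substitution in (A.5) gives $P(c;\mu)\le B(c)$.

*The envelope for $c\ge5.3$.* We have
$$e^cB(c)^2=\frac{e^{8/3}}2\cdot cJ(c/\sqrt{12})^2\cdot\frac c{2c-1}\cdot\frac{c-1}{\psi((c-1)/\sqrt{12})}.$$
Each of the last three factors decreases in $c$:

- The logarithmic derivative of $\sqrt x\,\Gamma(x)/\Gamma(x+\frac12)$ is $\frac12\{\Psi(x)+\Psi(x+1)\}-\Psi(x+\frac12)$. It is negative because the digamma function $\Psi$ is strictly concave.
- The ratio $c/(2c-1)$ plainly decreases.
- The ratio $\psi(x)/x=(1+\frac1{x-1})^{x-1}$ increases.

It remains to check one point: $B(5.3)<0.374<0.399<e^{\sqrt3-2.65}$.

*The envelope for $c\le5.3$.* The claim is trivial for $c\le\sqrt{12}$, so let $c>\sqrt{12}$. Since $k(s,s)\ge1/12$, taking the trace in Lemma A.1(2) gives
$$\frac{1-\sum_j\lambda_j}{u_0}\le c^{-2}-\frac1{12}.$$
As $u_0\ge c^2$, we get $\sum_j\lambda_j\ge c^2/12$. Thus $G(t)\ge1+tc^2/12$, and (A.2) yields
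$$P(c;\mu)\le\frac2\pi\arctan\frac{\sqrt{12}}c .$$
The product of this bound with $e^{c/2}$ has logarithmic derivative at least $1/2-1/c>0$. At $c=5.3$ the bound is below $0.37<e^{\sqrt3-2.65}$. This covers the remaining range. ∎

### C. Proof of Theorem 3

*The two explicit profiles.* Let $\mathbb B(r)=W(r)-rW(1)$, which is independent of $W(1)$. Under $\mu^\varepsilon$,
$$D=\tfrac23\varepsilon^3W(1)^2+\int_\varepsilon^{1-\varepsilon}\mathbb B^2 .$$
We use the Gel'fand–Yaglom formula [21]: for piecewise continuous bounded $U\ge0$,
$$\mathbb E\exp\Big(-\tfrac12\int_0^1U\mathbb B^2\Big)=g(1)^{-1/2},\qquad g''=Ug,\quad g(0)=0,\quad g'(0)=1.$$
For $U=s^2\mathbf 1_{[\varepsilon,1-\varepsilon]}$ and $\ell=1-2\varepsilon$, the value $g(1)$ is
$$g_s=\frac{(1+s\varepsilon)^2e^{s\ell}-(1-s\varepsilon)^2e^{-s\ell}}{2s}.$$
We also use Craig's formula [22] for a standard normal $Z$:
$$\mathbb P(Z^2>x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\omega)}d\omega\qquad(x\ge0). \tag{A.9}$$
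Together they give
$$P(c;\mu^\varepsilon)=\frac2\pi\int_0^{\pi/2}g_{s_0/\sin\omega}^{-1/2}\,d\omega,\qquad s_0=\big(c^{-2}-\tfrac23\varepsilon^3\big)^{-1/2}.$$
Take $\varepsilon=\eta/c$ with $\eta\in\{0,1\}$. Then $s_0\ell=c-5\eta/3+o(1)$. Laplace's method at $\omega=\pi/2$ gives
$$P(c;\mu^{\eta/c})\sim\frac2\pi\cdot\frac{\sqrt{2c}}{1+\eta}\,e^{-c/2+5\eta/6}\sqrt{\frac\pi c}.$$
This proves both explicit asymptotics.

*The upper bound.* Since $e^{5/6}\sqrt{2/\pi}>1$, it suffices to consider a sequence $c\to\infty$ and finitely supported profiles with $P(c;\mu)\ge e^{-c/2}$. All functions below are taken at $u=u_0$. The first three steps show that $\rho:=c^2m\to1$.

**Step 1: Lemma A.4 is nearly an equality.** By (A.5), $m\Delta(u_0)\le e^c$. Since $\delta\ge c^{-3}$, (A.8) gives $t_1^{1-d_1}=O(c^2)$. As $d_1$ is of order $c$, this forces $t_1\to1$. By (A.7), eventually $m\ge c^{-3}$, and so $\log\Delta(u_0)\le c+3\log c$.

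Apply Lemma A.4 with $a=c$ at both extreme values of $r$. With $I_c=[1/c,1-1/c]$, we obtain
$$\int_{I_c}\chi(cw)+\int_{I_c}\chi(c\tilde w)=O\Big(\frac{\log c}c\Big).$$

**Step 2: convergence of $w$ and $\tilde w$.** We have $\chi(x)\ge(x-1)^2/2$. For each $\epsilon>0$ there is also $C_\epsilon$ with $|1/x-1|\le\epsilon+C_\epsilon\chi(x)$ for all $x>0$. Hence
$$\int_{I_c}(cw-1)^2\to0,\qquad \int_{I_c}\Big|\frac1{cw}-1\Big|\to0. \tag{A.10}$$
Since $w'=1-qw\le1$, we have $w\le1/c$ on $[0,1/c]$ and $w(r)\le w(r-1/c)+1/c$ on $[1-1/c,1]$. Therefore $cw\to1$ in $L^2[0,1]$. By symmetry, the same holds for $c\tilde w$.

**Step 3: convergence of $q$ and $\tilde q$.** Fix a real $h\ne0$. Whenever $r$ and $r+h/c$ lie in $I_c$, convexity of $y$ gives
$$1+\frac{hq(r)}c\le\frac{y(r+h/c)}{y(r)}=\frac{w(r)}{w(r+h/c)}\exp\int_r^{r+h/c}\frac{dx}{w(x)}.$$
By (A.10) and Fubini's theorem, the right side tends to $e^h$ in measure. Using both signs of $h$ and then letting $h\to0$ shows that $q/c\to1$ in measure. Likewise $\tilde q/c\to1$ in measure.

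By Lemma A.3,
$$|cf'|\le|cw-1|+|c\tilde w-1|+\frac{|q-\tilde q|}{q+\tilde q}.$$
The last term is at most one and tends to zero in measure. Thus $cf'\to0$ in $L^2$, and $\rho=1-c^2\int f'^2\to1$.

**Step 4: integration.** For $t=1/\sin^2\omega$, (A.3) gives
$$\tau(tu_0)\le c^{-2}(1-\rho\cos^2\omega)\le\{c(1+\tfrac\rho2\cos^2\omega)\}^{-2}.$$
Claim 2 and (A.3) then yield
$$G(1/\sin^2\omega)\ge\frac{2\rho}c\sin^2\omega\,\exp\Big(c-\frac53+\frac{c\rho}2\cos^2\omega\Big).$$
Use this for $\omega\ge\pi/4$, and use the monotonicity of $G$ for $\omega<\pi/4$. By (A.2),
$$P(c;\mu)\le\frac2\pi\sqrt{\frac c{2\rho}}\,e^{5/6-c/2}\left[\int_{\pi/4}^{\pi/2}\frac{e^{-c\rho\cos^2\omega/4}}{\sin\omega}\,d\omega+O(e^{-c\rho/8})\right].$$
The bracket is asymptotic to $\sqrt{\pi/c}$, which gives the matching upper bound. ∎

### D. Proof of Theorem 4

Let $\mu$ put mass $v_t-v_{t-1}$ at $(t-\frac12)/T$. Then $X(r)=W(v_s)$ for $|r-s/T|<1/(2T)$. Integrating over these intervals gives
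$$D=\frac1T\sum_{s=1}^T\Big\{W(v_s)-\frac sTW(1)\Big\}^2+\frac{W(1)^2}{12T^2}. \tag{A.11}$$
If $R\equiv0$, the event $|\hat\kappa|>c$ is therefore $D<(c^{-2}+1/(12T^2))X(1)^2$. Conditioning on the clock proves the second assertion.

In general, A1 and the triangle inequality give
$$S_T/m_T=X(1)+o_P(1),\qquad \widehat D_T^{1/2}/m_T=\sqrt D+o_P(1).$$
Since $X(1)$ is standard normal, for every $c'<c$ we get
$$\mathbb P(|\hat\kappa|>c)\le\mathbb P\{X(1)^2>c'^2D\}+o(1)\le\bar P(c')+o(1).$$
Theorem 2 and the continuity of $B$ finish the proof. ∎

### E. Proofs of the Lemmas

#### 1) Proof of Lemma A.1

Solving the quadratic program (A.1) gives $1/\tau(u)=u\,v^\top(I+uA)^{-1}v$. The vector $v$ has unit length. Let $A_0$ be the compression of $A$ to $v^\perp$. Cramer's rule gives $\Delta(u)=u\det(I+uA_0)$, which proves (1).

Put $C=c^{-2}vv^\top-A$. Then $P(c;\mu)=\mathbb P(Z^\top CZ>0)$ for a standard normal vector $Z$. The matrix $C$ is nonpositive on $v^\perp$, and $P(c;\mu)>0$. So $C$ has exactly one positive eigenvalue, which we call $1/u_0$. The matrix determinant lemma gives
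$$\det(I-uC)=\Delta(u)\{\tau(u)-c^{-2}\}, \tag{A.12}$$
and hence $\tau(u_0)=c^{-2}$. After diagonalization, $P(c;\mu)=\mathbb P(Z_0^2>\sum_j\lambda_jZ_j^2)$. Applying (A.9) conditionally on the right-hand sum gives (A.2).

The bounds on $m$ follow from its definition. Inserting $\pi_0$ in (A.1) at $tu_0$ gives the first inequality in (A.3). By (A.12), for $t>1$,
$$(t-1)G(t)=\Delta(tu_0)\{c^{-2}-\tau(tu_0)\}\ge\Delta(tu_0)\,m(1-1/t),$$
which is the second. ∎

#### 2) Proof of Lemma A.2

For a nonempty index set $S$, let $K_S$ be the principal submatrix and $\mu_S=\prod_{i\in S}\mu_i$. Define $a_S$ by
$$\det(K_S+x\mathbf 1\mathbf 1^\top)=\det K_S+xa_S .$$
Expansion in principal minors gives
$$\Delta(u)=\det(I+uA+uvv^\top)-\det(I+uA)=\sum_Su^{|S|}\mu_Sa_S. \tag{A.13}$$
By the definition of $e_{|S|}$, the matrix $K_S-e_{|S|}\mathbf 1\mathbf 1^\top$ is positive semidefinite. Hence $\det K_S\ge e_{|S|}a_S$, and
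$$\tau(u)\Delta(u)=1+\sum_Su^{|S|}\mu_S\det K_S>\sum_Se_{|S|}u^{|S|}\mu_Sa_S=\Delta(u)\,\mathbb E\,e_{N(u)}.\qquad∎$$

#### 3) Proof of Lemma A.3

For $x\ge0$, $K_S+x\mathbf 1\mathbf 1^\top$ is the Gram matrix of the vectors $(\phi_{s_i},\sqrt x)$, $i\in S$. Replace every vector except the first by its difference from its predecessor. The determinant is unchanged, and $x$ now occurs only in the first diagonal entry. Up to sign, the differences are indicators of disjoint intervals. So $a_S$ is the product of the gaps between consecutive points of $S$.

Iterating $y(r)=1+\int_0^r(r-s)y(s)V(ds)$ shows that $y'(1)=\int y\,dV$ equals the sum in (A.13). The Wronskian $y'\tilde y-y\tilde y'$ is constant, and it equals $y'(1)$ at $r=1$. This proves $\Delta=y\tilde y(q+\tilde q)$.

It follows that
$$f=\frac{\tilde yY+y\tilde Y}\Delta,\qquad f'=\frac{\tilde y'Y+y'\tilde Y}\Delta .$$
This gives the stated formula for $f'$. It also gives $f''=fV-1$ and $f'(0)=f'(1)=0$.

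The measure $\pi=fV$ therefore has mass one and satisfies $\pi[0,r]-r=f'(r)$. For any signed measure $\xi$ of mass zero on the atoms, integration by parts gives
$$\int f'(r)\,\xi[0,r]\,dr+\int f\,d\xi=0.$$
This is the first-order condition for (A.1), so $\pi$ is the minimizer. Consequently
$$\tau=\int f'^2+\int f^2dV=\int f.$$

Finally, $w'=1-qw$ and $f'=qf-w$, so $(wf)'=f-w^2$. Symmetrically, $(\tilde wf)'=\tilde w^2-f$. Integrate these over $[0,r]$ and $[r,1]$ respectively, using $w(0)=\tilde w(1)=0$. This gives (A.6). ∎

#### 4) Proof of Lemma A.4

Evaluate all functions at $r$, and put $F=f(w+\tilde w)$. By Lemma A.3,
$$\Delta=\frac{Y\tilde Y}{w\tilde w}\cdot\frac{(w+\tilde w)^2}F\ge\frac{4Y\tilde Y}F .$$
With (A.6), this gives
$$\log\Delta+\frac{a^3}2\tau\ge\log4+\Big[\frac{a^3F}2-\log F\Big]+\Big[\log Y(r)+\frac{a^3}2\int_0^rw^2\Big]+\Big[\log\tilde Y(r)+\frac{a^3}2\int_r^1\tilde w^2\Big].$$
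The first bracket is at least $1+\log(a^3/2)$.

For the second, let $H(x)=1/x+a^3x^2/2=3a/2+a\chi(ax)$. Since $(\log Y)'=1/w$ and $Y(\epsilon)=\epsilon$ for small $\epsilon$, the bracket equals
$$\lim_{\epsilon\to0}\Big\{\log\epsilon+\int_\epsilon^rH(w(x))\,dx\Big\}.$$
We have $w(x)\le x$, and $H$ decreases on $(0,1/a]$. So $H(w(x))\ge H(x)$ on that interval. The second bracket is thus at least
$$-\log a+\frac16+\frac{3a}2\Big(r-\frac1a\Big)+a\int_{1/a}^r\chi(aw).$$
The third bracket has the symmetric bound, with $1-r$ in place of $r$. The terms not involving $\chi$ sum to $\log(2a)+3a/2-5/3$. ∎

### F. Additional Results

Throughout this part, $\mu$ has $n\ge2$ equal atoms at the points $(i-\frac12)/n$.

*Proof of (5.1).* By (A.11),
$$D=\frac{W(1)^2}{12n^2}+\frac1n\sum_{i<n}\mathbb B(i/n)^2 .$$
The covariance matrix of $(\mathbb B(i/n))_{i<n}$ is the inverse of $n$ times the second-difference matrix. So the last term is a Gaussian quadratic form with eigenvalues $\{4n^2\sin^2(\pi j/2n)\}^{-1}$, $j<n$. By (A.9), with $\lambda_j$ as in (5.1),
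$$P(c;\mu)=\frac2\pi\int_0^{\pi/2}\sin^{n-1}\omega\prod_{j<n}(\lambda_j+\sin^2\omega)^{-1/2}d\omega .$$
The product is convex in $\sin^2\omega$. Under the normalized weight $\sin^{n-1}\omega$, the mean of $\sin^2\omega$ is $n/(n+1)$. Jensen's inequality gives (5.1). ∎

*The equal-weighted cosine test.* With $2n-1$ terms, this test has
$$D=\frac1{2n-1}\sum_{j=1}^{2n-1}\zeta_j^2,\qquad \zeta_j=\sqrt2\int\cos(\pi js)\,dX(s).$$
Its nominal law is Student's with $2n-1$ degrees of freedom.

Under $\mu$, discrete cosine orthogonality shows that $X(1),\zeta_1,\dots,\zeta_{n-1}$ are independent standard normals. Also $\zeta_n=0$ and $\zeta_{2n-j}=-\zeta_j$. The statistic is therefore $\sqrt{(2n-1)/(2n-2)}$ times a Student variable with $n-1$ degrees of freedom. At nominal level $\alpha\to0$, its rejection probability has order $\alpha^{(n-1)/(2n-1)}$, so its ratio to $\alpha$ is unbounded. ∎

## References

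[1] N. Kiefer, T. Vogelsang and H. Bunzel, "Simple robust testing of regression hypotheses," *Econometrica* 68, 2000.

[2] N. Kiefer and T. Vogelsang, "A new asymptotic theory for heteroskedasticity-autocorrelation robust tests," *Econometric Theory* 21, 2005.

[3] X. Shao, "A self-normalized approach to confidence interval construction in time series," *J. R. Stat. Soc. B* 72, 2010.

[4] S. Lee, Y. Liao, M. H. Seo and Y. Shin, "Fast and robust online inference with stochastic gradient descent via random scaling," *AAAI*, 2022.

[5] A. Casini, "The fixed-b limiting distribution and the ERP of HAR tests under nonstationarity," arXiv:2111.14590.

[6] S. K. Panda, R. Liu and Y. Xiang, "Asymptotic analysis of sample-averaged Q-learning," arXiv:2410.10737.

[7] X. Li, J. Liang, X. Chang and Z. Zhang, "Statistical estimation and inference via Local SGD in federated learning," arXiv:2109.01326.

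[8] M. Demetrescu, C. Hanck and R. Kruse, "Fixed-b inference in the presence of time-varying volatility," CREATES Research Paper 2016-1.

[9] U. Müller and M. Watson, "Spatial correlation robust inference," *Econometrica* 90, 2022.

[10] N. Bakirov and G. Székely, "Student's t-test for Gaussian scale mixtures," *J. Math. Sci.* 139, 2006.

[11] R. Ibragimov and U. Müller, "t-statistic based correlation and heterogeneity robust inference," *J. Bus. Econ. Stat.* 28, 2010.

[12] F. Heinrichs, "Self-normalization for CUSUM-based change detection in locally stationary time series," arXiv:2509.07112.

[13] F. Heinrichs and F. Mies, "Self-normalised change point tests that remain pivotal under non-stationarity," arXiv:2610.39404.

[14] B. Pötscher and D. Preinerstorfer, "Valid heteroskedasticity robust testing," MPRA Paper 107420, 2021.

[15] A. Belhadji, R. Bardenet and P. Chainais, "Kernel quadrature with DPPs," *NeurIPS*, 2019.

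[16] M. Dereziński, R. Khanna and M. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," *NeurIPS*, 2020.

[17] M. Filoche and S. Mayboroda, "Universal mechanism for Anderson and weak localization," *PNAS* 109, 2012.

[18] C. Aldana, J.-B. Caillau and P. Freitas, "Maximal determinants of Schrödinger operators on bounded intervals," arXiv:1909.05786.

[19] E. Lazarus, D. Lewis, J. Stock and M. Watson, "HAR inference: recommendations for practice," *J. Bus. Econ. Stat.* 36, 2018.

[20] K. Abadir and P. Paruolo, "Two mixed normal densities from cointegration analysis," *Econometrica* 65, 1997.

[21] I. Gel'fand and A. Yaglom, "Integration in functional spaces and its applications in quantum physics," *J. Math. Phys.* 1, 1960.

[22] J. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," *IEEE MILCOM*, 1991.
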